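# Multi-Environment POMDPs with Finite Horizons Given in Binary

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a partially observable Markov decision process (POMDP), an agent controls a stochastic system whose state she cannot see. In a multi-environment POMDP (MEPOMDP), an adversary also picks the initial state. Brice, Cano, Chatterjee, Henzinger, and Muroya proved that comparing the finite-horizon value of an MEPOMDP with a threshold is PSPACE-complete, both exactly and approximately, provided the horizon is written in unary. They left the binary case open, even for one environment. We settle it: (1) the exact problem is EXPSPACE-complete, already for one fixed POMDP and one fixed threshold, with the horizon as the only input; (2) the approximate problem is EXPTIME-complete. Both lower bounds hold when no observation is shared by more than two states. We also show that approximating the discounted value is EXPTIME-complete.

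## 1 Introduction

Many planning tasks ask an agent to collect as much reward as possible in a stochastic system before a deadline. *Markov decision processes* (MDPs) model such tasks when the agent knows both the dynamics and the current state. Either assumption can fail.

In *partially observable MDPs* (POMDPs), the agent sees an observation in place of the state. In *multi-environment POMDPs* (MEPOMDPs) [3], she moreover faces one of finitely many environments, and is judged on the worst of them.

Brice et al. [5] showed that the exact and approximate finite-horizon problems for MEPOMDPs are PSPACE-complete. Their theorem assumes that the horizon $k$ is written in unary, so it does not classify instances where a small model runs for a long time. They point out that the complexity for a binary horizon is unknown even for POMDPs, and they leave discounted approximation as future work.

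**Contributions.** We remove the assumption on the horizon and answer both questions.

| | Unary horizon | Binary horizon |
|---|---|---|
| Exact threshold | PSPACE-complete [5] | **EXPSPACE-complete** |
| Approximate threshold | PSPACE-complete [5] | **EXPTIME-complete** |

*Complexity.* We prove the right-hand column. All four lower bounds hold with one environment and at most two states per observation.

*A fixed hard model.* The EXPSPACE lower bound holds for a single POMDP and a single threshold. It follows, with no complexity assumption, that no exact algorithm for this POMDP runs in space $k^{o(1)}$.

*Coarse and discounted approximation.* For general POMDPs with rewards in $\{0,1\}$, it is EXPTIME-hard to distinguish value $k+1$ from value at most $\sqrt k$. Approximating the discounted value of an MEPOMDP is EXPTIME-complete.

**Related works.**

*Unary horizons.* PSPACE-completeness for POMDPs is due to Papadimitriou and Tsitsiklis [16]. Its extension to MEPOMDPs [5] is the work closest to ours. Bovy et al. [4] have since classified many subclasses of MEPOMDPs, again with a unary horizon.

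*Binary horizons.* Balaji et al. [2] prove that deciding whether a given first action is optimal in an MDP is EXPTIME-complete. Mundhenk et al. [15] obtain EXPSPACE-completeness for POMDPs that are described by circuits and may have exponentially many states. Our POMDPs are given explicitly.

*Infinite horizons.* The exact discounted problem is undecidable [14]. Almost-sure safety is EXPTIME-hard [7], and Asadi et al. [1] derive from this the hardness of approximating long-run averages in revealing POMDPs. Such reductions only need to catch a cheating agent with positive probability. That probability can be doubly exponentially small, which is too small for approximation over an exponential horizon.

*Techniques.* Storing strings in probabilities and testing equality through a square are classical ideas for probabilistic automata; see Rote [17], who also proves undecidability for fixed automata. We also use Wang's non-erasing machines [18], the counter encoding of countdown games [9], the hidden memory cell of [7], and a conversion from terminal to cumulative rewards in the spirit of [2]. Lemma 3 is an exponentially scaled form of a theorem of Goldwasser, Kalai, and Rothblum [8]. Our upper bounds follow from [5], belief discretisation [12], and the minimax view of MEPOMDPs [3, 4]. The new results are the lower bounds.

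## 2 Background and problem statement

We use the model of [5]. The set of probability distributions over a finite set $S$ is $\mathcal D(S)$.

### 2.1 POMDPs

**Definition 1 (POMDP).** A POMDP $\mathcal P=\langle S,A,\mathcal O,\delta,\mathsf{obs},r\rangle$ has finite sets of states, actions, and observations, together with transitions $\delta:S\times A\to\mathcal D(S)$, observations $\mathsf{obs}:S\to\mathcal O$, and rewards $r:S\to\mathbb Z$.

A *policy* $\sigma$ maps each sequence $o_0a_0\cdots o_\ell$ of observations and actions to a distribution over actions. It is *deterministic* if it always selects a single action. The *payoff* over horizon $k$ is the sum of the rewards of the states at times $0,\dots,k$. Its expectation from state $s$ is $\mathbb E^k_s(\sigma)$.

**Definition 2 (Width).** The *width* of $\mathcal P$ is $d=\max_o|\mathsf{obs}^{-1}(o)|$.

The POMDPs of width one are exactly the MDPs.

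### 2.2 Beliefs

A *belief* is a distribution $\beta\in\mathcal D(S)$ whose support has a single observation. Let $\mathbb P(o\mid\beta,a)$ be the probability of seeing $o$ after playing $a$ from $\beta$. When it is positive, let $\mathsf{update}(\beta,a,o)$ be the conditional distribution of the new state.

Put $r(\beta)=\sum_s\beta(s)r(s)$ and $V_\ell(\beta)=\max_\sigma\sum_s\beta(s)\mathbb E^\ell_s(\sigma)$. A deterministic policy attains this maximum. We have $V_0(\beta)=r(\beta)$ and the Bellman equation

$$V_{\ell+1}(\beta)=r(\beta)+\max_a\sum_o\mathbb P(o\mid\beta,a)\,V_\ell(\mathsf{update}(\beta,a,o)).\tag{1}$$

### 2.3 Multi-environment POMDPs

**Definition 3 (MEPOMDP).** An MEPOMDP is a POMDP together with a set $I$ of $n\ge1$ initial states. Its *value* for horizon $k$ is
$$v_k=\sup_\sigma\min_{s\in I}\mathbb E^k_s(\sigma).$$

When we speak of the value of a POMDP, we mean the case $n=1$.

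### 2.4 Problem statement

**Problem 1 (Threshold problem).** Given an MEPOMDP, a horizon $k$, and a rational $\lambda$, decide whether $v_k\ge\lambda$.

**Problem 2 (Approximate threshold problem).** Decide the same question, given also a rational $\varepsilon>0$ and the promise that $|v_k-\lambda|\ge\varepsilon$.

**Problem encoding.** Transitions are listed explicitly and have rational probabilities. Unless stated otherwise, all numbers are in binary, *including* $k$. We write $\mathcal N$ for the input size and $R=\max(1,\max_s|r(s)|)$. Hardness refers to polynomial-time many-one reductions.

We use Theorem 1 of [5]: *with $k$ in unary, Problems 1 and 2 are PSPACE-complete.*

## 3 Register MDPs, monotone machines, and Boolean programs

### 3.1 Register MDPs

Our width-two lower bounds pass through a fully observable model with one rational register.

**Definition 4 (Register MDP).** A *register MDP* has finite sets $Q$ of locations and $A$ of actions, rational transition probabilities $p:Q\times A\to\mathcal D(Q)$, an initial location $q_0$, a set $F\subseteq Q$ of final locations, and a rational target $\theta\ge0$. Each transition $(q,a,q')$ carries an update
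$$x\mapsto (x+b)/\mu,\qquad\text{with rational } b\ge0,\ \mu>0.$$
The register $x$ starts at $0$.

A *strategy* maps histories $q_0a_0\cdots q_\ell$ to actions. Along a run, $x_k$ denotes the register after $k$ steps, and $z_k>0$ denotes the product of the first $k$ divisors $\mu$. Define
$$\mathsf{loss}_k=(x_k-\theta)^2+\mathbf 1[q_k\notin F].$$
A run of length $k$ *wins* if $\mathsf{loss}_k=0$. The register MDP is *$k$-winnable* if, under some strategy, every run of length $k$ with positive probability wins.

The model has no subtraction, and the register is tested only once, at time $k$. Even so, it can read its own horizon.

**Example 1 (The clock).** Take locations $\mathsf{count}$ (initial), $\mathsf{wait}$, $\mathsf{fill}$, and $\mathsf{halve}$ (final), with $\theta=1$.

- In $\mathsf{count}$, the agent either adds $1$ and returns through $\mathsf{wait}$, which takes two steps, or moves to $\mathsf{fill}$.
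- In $\mathsf{fill}$, she either adds $1$ and stays, or halves the register and moves to $\mathsf{halve}$.
- In $\mathsf{halve}$, every step halves the register.

A winning run with $N$ additions in $\mathsf{count}$ and $m\ge1$ halvings makes $2^m-N$ additions in $\mathsf{fill}$. Its length is therefore
$$k=2^m+m+1+N,\qquad 0\le N\le 2^m.\tag{2}$$
For fixed $m$, these lengths form the interval $[2^m+m+1,\ 2^{m+1}+m+1]$. The intervals are pairwise disjoint, so $k$ determines $N$.

The next lemma turns a register MDP into a POMDP that does not depend on the horizon.

**Lemma 1 (App. A).** *Consider a register MDP and rationals $\eta\in(0,1)$ and $K\ge1$ such that $K\ge\mu^2+\mu b+b^2$ and $K\ge\mu+2b$ for every update. Let*
$$\gamma=\frac{1-\eta}{K},\qquad\kappa=\frac{\eta}{2(1+\theta)^2}.$$
*One can compute in polynomial time a rational $\lambda_0$ and a POMDP of width two, with rewards in $\{-1,0,1\}$, such that for every $k$,*
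$$v_k=\lambda_0-\kappa\gamma^k\min_\sigma\mathbb E^\sigma\big[z_k^2\,\mathsf{loss}_k\big].\tag{3}$$
*The minimum is over strategies of the register MDP. In particular, $v_k\ge\lambda_0$ if and only if the register MDP is $k$-winnable.*

The idea is to write $x=y/z$, so that an update becomes $(y,z)\mapsto(y+bz,\mu z)$. The products $z^2$, $yz$, and $y^2$ evolve linearly with nonnegative coefficients, so three states can carry them as probabilities. The term $y^2$ contributes only to itself, with coefficient $1$ under every update. Its state can therefore be shown to the agent, and only two states need to share an observation.

### 3.2 Monotone machines

Our alternating machines have one two-way infinite tape over $\{0,\dots,D-1\}$, with blank $0$. An input $w\in\{1,2\}^*$ occupies cells $0,\dots,|w|-1$, and the head starts on cell $0$.

In a non-halting state $u$, with scanned symbol $j$, the existential player picks a bit $e$ and the universal player then picks a bit $c$. The triple $\mathsf{step}(u,j,e,c)=(u',j',h)$ gives the new state, the written symbol, and the head move $h\in\{-1,0,1\}$. The input is accepted if the existential player can force the accepting state. The usual existential and universal states are those that ignore one of the two bits.

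**Definition 5 (Monotone machine).** The machine is *monotone* if $j'\ge j$ in every transition.

Let ESPACE be the class of languages decidable in space $2^{O(|w|)}$. By padding, it contains EXPSPACE-complete languages.

**Lemma 2 (App. B).** *Every language in ESPACE is decided by a monotone alternating machine whose computations all halt within $2^{O(|w|)}$ steps.*

### 3.3 Boolean programs

**Definition 6 (Boolean program).** A *Boolean program* has variables $X_0,\dots,X_{m-1}$, initially $0$, and finitely many lines, one of which is initial. Each line has one of the following types.

- *Choice:* the agent selects one of two successor lines.
- *Coin:* a fair coin selects one of two successor lines.
- *Access to $X_i$:* the current value of $X_i$ determines its new value and the next line.
- *Accept* or *reject*.

The program is *$T$-bounded* if every execution halts after visiting at most $T$ lines. Its *value* is the largest acceptance probability achievable by an agent who sees the whole execution.

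**Lemma 3 (after [8]; App. C).** *Let $L\in\mathrm{EXPTIME}$. Given $w$, one can compute in polynomial time an integer $T$ and a $T$-bounded Boolean program whose value is $1$ if $w\in L$, and at most $1/2$ otherwise.*

Our reductions cannot store all the variables in the state. They use *announced executions*: at each access, the agent announces the value of the variable, and the program proceeds as if the announcement were true. A *fault* is a false announcement or a visit to a reject line.

**Remark 1.** Suppose a $T$-bounded program has value at most $1-\rho$. Then every deterministic way of choosing and announcing produces, with probability at least $\rho$, a fault within the first $T$ visited lines.

To see this, consider the genuine execution with the same coins, in which the agent copies those choices until the first false announcement. It rejects with probability at least $\rho$. Whenever it does, the announced execution has made a false announcement or has reached the same reject line.

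## 4 Complexity

We begin with the upper bounds. Exact beliefs may need exponentially many bits. For approximation, polynomially many bits suffice, which leaves only exponentially many beliefs to consider.

**Lemma 4 (App. D).** *Problem 1 is in EXPSPACE and Problem 2 is in EXPTIME. For width one, they are in EXPTIME and PSPACE, respectively.*

For the exact lower bound, the clock loads the input from the horizon into the register. The register then holds the tape of a monotone machine, with the units digit under the head. Writing is an addition, and moving the head is a multiplication or a division.

The register cannot be read, so the agent announces each scanned symbol. Every announcement triggers an *audit* with positive probability. In the audit, she can bring the register to its target only if the announcement was true.

**Lemma 5 (App. E).** *For every $L\in\mathrm{ESPACE}$, there are a register MDP $\mathcal R_L$ and a polynomial-time computable map $w\mapsto k(w)\le2^{O(|w|)}$ such that $w\in L$ if and only if $\mathcal R_L$ is $k(w)$-winnable.*

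This gives no hardness of approximation, because the gap in (3) can be doubly exponentially small in $|w|$. Our second reduction uses only additions of size at most $1/k$. These keep $\gamma^k$ above a constant, while Lemma 3 makes faults likely.

**Lemma 6 (App. F).** *Given $T$, a $T$-bounded Boolean program with $m$ variables, and a rational $\rho\in(0,1]$, let $k=T+m+\lceil\log_2T\rceil$. One can compute in polynomial time rationals $\lambda$ and $\varepsilon>0$, and a POMDP of width two with rewards in $\{-1,0,1\}$, such that:*

- *if the program has value $1$, then $v_k=\lambda+\varepsilon$;*
- *if it has value at most $1-\rho$, then $v_k\le\lambda-\varepsilon$.*

Together, these lemmas give the classification.

**Theorem 1.** *The following hold for MEPOMDPs.*

1. *The threshold problem is EXPSPACE-complete. Moreover, there are a fixed POMDP $\mathcal P^\star$ and a fixed rational $\lambda^\star$ for which the set $\{k: v_k\ge\lambda^\star\}$, written in binary, is EXPSPACE-complete.*
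2. *The approximate threshold problem is EXPTIME-complete.*
3. *Both lower bounds, and the PSPACE lower bounds for a unary horizon, hold with one environment, width two, and rewards in $\{-1,0,1\}$.*

*Proof.* Lemma 4 gives the upper bounds.

Let $L^\star\in\mathrm{ESPACE}$ be the disjoint union of an EXPSPACE-complete language and a language not decidable in space $O(2^{|w|})$. The second part exists by the space hierarchy theorem and is needed only in Section 5.1. Apply Lemma 5 to $L^\star$, and then Lemma 1 with $\eta=1/2$ and any admissible $K$. This gives $\mathcal P^\star$ and $\lambda^\star=\lambda_0$.

Lemmas 3 and 6, with $\rho=1/2$, give EXPTIME-hardness.

For a unary horizon, take a quantified Boolean formula with $m$ variables. Consider the program that follows the quantifier order, sets existential variables by choices and universal variables by coins, and then evaluates the formula. It is $T$-bounded for a polynomial $T$. Its value is $1$ if the formula is true, and at most $1-2^{-m}$ otherwise. Lemma 6 then produces an instance with polynomial $k$. ∎

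By Lemma 4, width two cannot be lowered to width one in item 1 unless EXPTIME = EXPSPACE. It cannot be lowered in item 2 unless PSPACE = EXPTIME.

## 5 Limits on algorithms

### 5.1 Space used by exact algorithms

The space-efficient algorithm of [5] uses space polynomial in $k$ and in the size of the model. Polynomial dependence on $k$ is necessary, even when the model is fixed.

**Corollary 1.** *There is a constant $c>0$ such that no algorithm decides, given $k$, whether $v_k\ge\lambda^\star$ in $\mathcal P^\star$ using space $O(k^c)$.*

*Proof.* Choose $C$ such that $k(w)\le2^{C|w|}$ for all nonempty $w$ in the reduction from $L^\star$. An algorithm with $c=1/C$ would decide $L^\star$ in space $O(2^{|w|})$, contradicting the choice of $L^\star$. ∎

### 5.2 Coarse and discounted approximation

The tolerance in Lemma 6 is exponentially small. When the width is unrestricted, very coarse approximation is already hard. The same construction handles the normalised discounted value
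$$v^\zeta=\sup_\sigma\min_{s\in I}\ (1-\zeta)\,\mathbb E_s^\sigma\Big[\sum_{\ell\ge0}\zeta^\ell r(s_\ell)\Big],$$
where the rational discount factor $\zeta\in(0,1)$ is part of the input.

**Theorem 2 (App. G).** *For POMDPs with rewards in $\{0,1\}$, it is EXPTIME-hard to distinguish*

- *$v_k=k+1$ from $v_k\le\sqrt k$, and*
- *$v^\zeta=1$ from $v^\zeta\le\sqrt{1-\zeta}$.*

*The approximate threshold problem for the discounted value of MEPOMDPs is EXPTIME-complete.*

## 6 Conclusion

With a unary horizon, exact and approximate planning in MEPOMDPs have the same complexity. With a binary horizon, they are complete for EXPSPACE and EXPTIME, respectively. One environment and one hidden bit suffice for both lower bounds.

**Limitations.** The POMDP $\mathcal P^\star$ contains the transition table of a Turing machine, and we have not tried to make it small. Width two restricts only the hidden part of the state, and our constructions use many observations. The large gaps of Theorem 2 are proved only for unbounded width.

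**Future work.** We do not know whether the approximate problem is EXPTIME-hard for a fixed POMDP, or whether Theorem 2 holds at bounded width.

## Appendix A. Proof of Lemma 1

**States.** For each location $q$, there are two states $(q,1)$ and $(q,2)$ with observation $q$. Four further states $\mathsf{sq},\oplus,\ominus,\bot$ each have their own observation. The initial state is $(q_0,1)$. We set $r(\oplus)=1$ and $r(\ominus)=-1$, and all other rewards are $0$.

The states $\oplus,\ominus,\bot$ move to $\bot$ under every action. We call the other states *live*.

**Transitions between live states.** Consider a transition $(q,a,q')$ with probability $p=p(q,a)(q')$ and update $x\mapsto(x+b)/\mu$. It contributes the following probabilities under action $a$.

| From | To $(q',1)$ | To $(q',2)$ | To $\mathsf{sq}$ |
|---|---|---|---|
| $(q,1)$ | $\gamma p\mu^2$ | $\gamma p\mu b$ | $\gamma pb^2$ |
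| $(q,2)$ | $0$ | $\gamma p\mu$ | $2\gamma pb$ |

The contributions to $\mathsf{sq}$ are summed over $q'$. The state $\mathsf{sq}$ has a self-loop of probability $\gamma$ under every action. For each live state and action, the probability assigned so far is at most $\gamma K=1-\eta$.

**Remaining transitions.** Define
$$g(q,1)=\theta^2+\mathbf 1[q\notin F],\qquad g(q,2)=-2\theta,\qquad g(\mathsf{sq})=1,$$
and let $g=0$ on the other states. For a live state $s$, put
$$\phi(s,a)=g(s)-\sum_{s'\text{ live}}\delta(s,a)(s')\,g(s').$$
Since $|g|\le(1+\theta)^2$, we have $\kappa|\phi(s,a)|\le\eta$. Send probability $\kappa|\phi(s,a)|$ to $\oplus$ if $\phi(s,a)\ge0$, and to $\ominus$ otherwise. Send all remaining probability to $\bot$.

Under any policy, the states $s_0,s_1,\dots$ then satisfy
$$\mathbb E[r(s_{\ell+1})]=\kappa\big(\mathbb E[g(s_\ell)]-\mathbb E[g(s_{\ell+1})]\big).$$
Let $\lambda_0=\kappa g(q_0,1)$. As $r(s_0)=0$, the expected payoff telescopes to
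$$\lambda_0-\kappa\,\mathbb E[g(s_k)].\tag{4}$$

**Correspondence with the register.** Restricting a deterministic policy to sequences whose observations all lie in $Q$ gives a strategy $\sigma$. Every strategy arises in this way.

Fix such a policy. For a history $h=q_0a_0\cdots q_\ell$ of the register MDP, let $\pi(h)$ be its probability under $\sigma$. Let $z(h)$ and $y(h)$ be the values of $z_\ell$ and $y_\ell=x_\ell z_\ell$ along $h$. We claim that, in the POMDP,
$$\begin{aligned}
\mathbb P[h\text{ is observed and }s_\ell=(q_\ell,1)]&=\gamma^\ell\pi(h)\,z(h)^2,\\
\mathbb P[h\text{ is observed and }s_\ell=(q_\ell,2)]&=\gamma^\ell\pi(h)\,y(h)z(h),\\
\mathbb P[s_\ell=\mathsf{sq}]&=\gamma^\ell\,\mathbb E^\sigma[y_\ell^2].
\end{aligned}$$

For $\ell=0$, this holds because $y_0=0$ and $z_0=1$. An update gives $y'=y+bz$ and $z'=\mu z$, hence
$$z'^2=\mu^2z^2,\qquad y'z'=\mu b\,z^2+\mu\,yz,\qquad y'^2=y^2+b^2z^2+2b\,yz.$$
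The first two identities match the first two columns of probabilities in the table. This gives the induction step for the first two claims. For the third, let $b$ be the addend used in step $\ell+1$. Summing over histories and successor locations gives
$$\mathbb P[s_{\ell+1}=\mathsf{sq}]=\gamma^{\ell+1}\,\mathbb E^\sigma[y_\ell^2+b^2z_\ell^2+2b\,y_\ell z_\ell]=\gamma^{\ell+1}\,\mathbb E^\sigma[y_{\ell+1}^2].$$

A trajectory that leaves $Q\times\{1,2\}$ never returns to it, so the three formulas account for all live states at time $k$. Therefore
$$\mathbb E[g(s_k)]=\gamma^k\,\mathbb E^\sigma\big[(y_k-\theta z_k)^2+\mathbf 1[q_k\notin F]\,z_k^2\big]=\gamma^k\,\mathbb E^\sigma[z_k^2\,\mathsf{loss}_k].$$
Substituting in (4) and maximising over deterministic policies gives (3). The last assertion of the lemma follows because $\kappa$, $\gamma$, and $z_k$ are positive. ∎

## Appendix B. Proof of Lemma 2

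Deterministic space $f(|w|)\ge|w|$ is contained in alternating time $O(f(|w|)^2)$ [6]. Passing to one tape and binary choices costs a polynomial slowdown. So the language is decided by a machine $M_0$ of the form in Section 3.2, not necessarily monotone, whose computations all halt within $T_0=2^{O(|w|)}$ steps. We may assume $T_0>|w|$.

The monotone machine $M$ has three kinds of symbols, numbered in this order:

1. the blank $0$;
2. *plain* symbols, namely the symbols of $M_0$ (with a non-blank substitute for its blank), the state–symbol pairs of $M_0$, and a separator;
3. a *marked* copy of each plain symbol.

The machine $M$ writes the successive configurations of $M_0$ from left to right, with separators between them. The input serves as the first configuration, with the state and head position implicit.

To simulate one step, $M$ finds the state and scanned symbol in the last configuration. It takes one pair of bits from the players and stores the resulting transition in its control. It then appends a separator and the successor configuration, extended by one cell on each side.

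To write that configuration, $M$ repeatedly marks the leftmost unmarked symbol of the old configuration and writes the corresponding new symbol in the first blank cell to the right. The new symbol depends only on the stored transition and three adjacent old symbols. All these auxiliary steps ignore the players' bits. When $M_0$ halts, $M$ halts with the same answer.

A cell changes only from blank to plain or from plain to marked, so $M$ is monotone. Configurations have length $O(T_0)$, so each simulated step takes $O(T_0^2)$ steps. The total is $O(T_0^3)$. ∎

## Appendix C. Proof of Lemma 3

We give a direct version of the protocol of [8], based on sum-check [13].

**The computation.** Take a deterministic one-tape exponential-time machine for $L$. We may choose $\ell$, polynomial in $|w|$, such that with $H=2^\ell$ the machine uses only cells $0,\dots,H-1$ and halts within $H$ steps. We may also assume that it halts on cell $0$, with that cell blank. A halting configuration repeats forever.

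View the configuration at time $t$ as a map $f_t:\mathbb Z_H\to\Gamma$, where the fixed alphabet $\Gamma$ includes state–symbol pairs. A fixed local rule determines $f_t(j)$ from $f_{t-1}(j-1)$, $f_{t-1}(j)$, and $f_{t-1}(j+1)$. There is a symbol $\mathsf{acc}$ such that $w\in L$ if and only if $f_H(0)=\mathsf{acc}$.

**Arithmetisation.** Let $\Delta=|\Gamma|+2\ell+2$. The polynomial $X^{2\cdot3^i}+X^{3^i}+1$ is irreducible over $\mathrm{GF}(2)$ for every $i$ [11]. Take the least $i$ for which the resulting field $\mathbb F$ satisfies
$$|\mathbb F|\ge2H(3\ell+1)\Delta.$$
Its elements have $O(\ell)$ bits. Embed $\Gamma$ in $\mathbb F$, with the blank mapped to $0$. Let $P$ be a polynomial in three variables, of degree less than $|\Gamma|$ in each, that interpolates the local rule.

Identify $\mathbb Z_H$ with $\{0,1\}^\ell$, least significant bit first. With $E(a,b)=ab+(1-a)(1-b)$, define the multilinear polynomials
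$$\mathsf{eq}(\mathbf a,\mathbf b)=\prod_jE(a_j,b_j),$$
$$\mathsf{succ}(\mathbf a,\mathbf b)=\prod_ja_j(1-b_j)+\sum_i\Big(\prod_{j<i}a_j(1-b_j)\Big)(1-a_i)b_i\prod_{j>i}E(a_j,b_j).$$
On Boolean points, they are the indicators of $\mathbf b=\mathbf a$ and of $\mathbf b=\mathbf a+1\bmod H$.

Let $F_t(\mathbf z)=\sum_{\mathbf a\in\{0,1\}^\ell}\mathsf{eq}(\mathbf z,\mathbf a)f_t(\mathbf a)$, and put
$$W_{\mathbf z}(\mathbf y_1,\mathbf y_2,\mathbf y_3)=\mathsf{eq}(\mathbf z,\mathbf y_2)\,\mathsf{succ}(\mathbf y_1,\mathbf y_2)\,\mathsf{succ}(\mathbf y_2,\mathbf y_3),$$
$$G_{t,\mathbf z}(\mathbf y_1,\mathbf y_2,\mathbf y_3)=W_{\mathbf z}(\mathbf y_1,\mathbf y_2,\mathbf y_3)\,P\big(F_{t-1}(\mathbf y_1),F_{t-1}(\mathbf y_2),F_{t-1}(\mathbf y_3)\big).$$
By the local rule, $F_t(\mathbf z)$ is the sum of $G_{t,\mathbf z}$ over $\{0,1\}^{3\ell}$. The degree of $G_{t,\mathbf z}$ in each variable is at most $|\Gamma|+2\le\Delta$.

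**The program.** It stores a triple $(t,\mathbf z,c)$, which stands for the claim $F_t(\mathbf z)=c$. The initial triple is $(H,\mathbf 0,\mathsf{acc})$. Fix distinct $\alpha_1,\alpha_2,\alpha_3\in\mathbb F$. While $t>0$, the program does the following.

1. For $i=1,\dots,3\ell$, the agent supplies a univariate polynomial $h$ of degree at most $\Delta$. Reject unless $h(0)+h(1)=c$. Draw $\xi_i\in\mathbb F$ uniformly and set $c:=h(\xi_i)$.
2. Split $(\xi_1,\dots,\xi_{3\ell})$ into $\mathbf y_1,\mathbf y_2,\mathbf y_3$. Let $C:\mathbb F\to\mathbb F^\ell$ be the curve of degree at most two with $C(\alpha_j)=\mathbf y_j$ for $j=1,2,3$.
3. The agent supplies another polynomial $h$ of degree at most $\Delta$. Reject unless
$$c=W_{\mathbf z}(\mathbf y_1,\mathbf y_2,\mathbf y_3)\,P(h(\alpha_1),h(\alpha_2),h(\alpha_3)).$$
4. Draw $\xi\in\mathbb F$ uniformly and set $(t,\mathbf z,c):=(t-1,C(\xi),h(\xi))$.

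At $t=0$, the program accepts exactly when $F_0(\mathbf z)=c$. The sum defining $F_0$ has at most $|w|+1$ nonzero terms, so this test takes polynomial time.

**Correctness.** In round $i$ of step 1, the *correct* polynomial is
$$h^*(X)=\sum_{\mathbf a\in\{0,1\}^{3\ell-i}}G_{t,\mathbf z}(\xi_1,\dots,\xi_{i-1},X,\mathbf a).$$
In step 3, it is $h^*=F_{t-1}\circ C$, of degree at most $2\ell$. After each draw, the current claim is that $c$ equals the value of $h^*$ at the drawn point.

In both steps, $h^*$ passes the test exactly when the preceding claim is true. So if $w\in L$, supplying the correct polynomials leads to acceptance with probability $1$.

If the preceding claim is false and $h$ passes the test, then $h\ne h^*$. The next claim is then true with probability at most $\Delta/|\mathbb F|$. If $w\notin L$, the first claim is false, and acceptance requires the last one to be true. The acceptance probability is thus at most $H(3\ell+1)\Delta/|\mathbb F|\le1/2$.

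**Size.** The program stores polynomially many bits. Each calculation is a polynomial-size circuit, and each gate takes one variable and a constant number of access lines. A supplied or random bit takes a choice or coin line followed by an access. The loop body is written once and executed at most $H$ times. Hence the program can be constructed in polynomial time, and it is $T$-bounded for some $T=H\cdot\mathrm{poly}(|w|)$. ∎

## Appendix D. Proof of Lemma 4

**Exact problem.** Rewrite $k$ in unary and apply Theorem 1 of [5]. This takes exponential space.

For width one, the policy sees the initial state, so $v_k=\min_{s\in I}V_k(s)$. Iterating (1) takes $k$ rounds on numbers of $k\cdot\mathrm{poly}(\mathcal N)$ bits, which is exponential time.

**Approximate problem.** Over a finite horizon, policies are equivalent to mixtures of the finitely many deterministic policies [10]. The minimax theorem gives
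$$v_k=\min_{\nu\in\mathcal D(I)}\max_\sigma\sum_s\nu(s)\,\mathbb E^k_s(\sigma).$$
The policy sees the first observation. The inner maximum is therefore an average of the values $V_k$ at the beliefs obtained by conditioning $\nu$ on that observation. Hence
$$v_k=\min\{V_k(\beta):\beta\text{ is a belief supported in }I\}.\tag{5}$$
For $\ell\le k$, the function $V_\ell$ is a maximum of linear functions whose coefficients are at most $(k+1)R$ in absolute value. So
$$|V_\ell(\beta)-V_\ell(\beta')|\le(k+1)R\,\|\beta-\beta'\|_1.\tag{6}$$

Let $G=\lceil6d(k+1)^2R/\varepsilon\rceil$. A *grid belief* is a belief whose entries are multiples of $1/G$. There are at most $|\mathcal O|(G+1)^{d-1}$ of them. Given a belief $\beta$, round its entries down and add the missing mass to one state in its support. The resulting grid belief $[\beta]$ is supported within the support of $\beta$, and $\|\beta-[\beta]\|_1\le2d/G$.

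On grid beliefs, set $U_0(\beta)=r(\beta)$. Let $U_{\ell+1}(\beta)$ be
$$r(\beta)+\max_a\sum_o\mathbb P(o\mid\beta,a)\,U_\ell([\mathsf{update}(\beta,a,o)]),$$
rounded down to a multiple of $1/G$.

Put $e=(2d(k+1)R+1)/G$. By (1), (6), and induction, $|U_\ell-V_\ell|\le\ell e$ on the grid. By (5) and (6), the minimum of $U_k$ over grid beliefs supported in $I$ is within $(k+1)e\le\varepsilon/2$ of $v_k$. Comparing it with $\lambda$ solves Problem 2.

All numbers have polynomially many bits, and $k|\mathcal O|(G+1)^{d-1}\le2^{\mathrm{poly}(\mathcal N)}$. So the algorithm runs in exponential time. Only two consecutive tables are needed at once, and for $d=1$ they fit in polynomial space. ∎

## Appendix E. Proof of Lemma 5

Let $M$ be the monotone machine for $L$ from Lemma 2, with alphabet $\{0,\dots,D-1\}$ and initial state $u_{\rm in}$. Put $B=2D$.

**Construction.** The register MDP $\mathcal R_L$ has the following locations:

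- the four locations of Example 1, with $\mathsf{count}$ initial;
- a location $(u,c)$ for each machine state $u$ and bit $c$;
- locations $\mathsf{shift}_j$ and $\mathsf{pop}_j$ for $0\le j<D$;
- a location $\mathsf{lose}$.

The final locations are $\mathsf{halve}$ and all the $\mathsf{pop}_j$. The target is $\theta=1$. In the table, $(u_c,j_c,h_c)=\mathsf{step}(u,j,e,c)$.

| Location | Action | Probability | Successor | New register |
|---|---|---|---|---|
| $\mathsf{count}$ | more | $1$ | $\mathsf{wait}$ | $x+1$ |
| $\mathsf{wait}$ | any | $1$ | $\mathsf{count}$ | $x$ |
| $\mathsf{count}$ | go | $1/2$ each | $\mathsf{fill}$, $(u_{\rm in},0)$ | $x$ |
| $\mathsf{fill}$ | more | $1$ | $\mathsf{fill}$ | $x+1$ |
| $\mathsf{fill}$ | go | $1$ | $\mathsf{halve}$ | $x/2$ |
| $\mathsf{halve}$ | any | $1$ | $\mathsf{halve}$ | $x/2$ |
| $(u,\cdot)$, $u$ non-halting | $(j,e)$ | $1/3$ for each $c$ | $(u_c,c)$ | $(x+j_c-j)/B^{h_c}$ |
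| $(u,\cdot)$, $u$ non-halting | $(j,e)$ | $1/3$ | $\mathsf{shift}_j$ | $x+D$ |
| $(u,\cdot)$, $u$ accepting | $(j,e)$ | $1$ | $\mathsf{shift}_j$ | $x+D$ |
| $\mathsf{shift}_j$ | more | $1$ | $\mathsf{shift}_j$ | $Bx$ |
| $\mathsf{shift}_j$ | go | $1$ | $\mathsf{pop}_j$ | $x+1$ |
| $\mathsf{pop}_j$ | $i\in\{0,\dots,D-1,D+j\}$ | $1$ | $\mathsf{pop}_j$ | $(x+B-1-i)/B$ |

Every unlisted location–action pair leads to $\mathsf{lose}$ and leaves $x$ unchanged. All addends are nonnegative, since $j_c\ge j$ by monotonicity and $i\le B-1$. The construction does not depend on the input word.

**Encoding the tape.** We say that $x$ *encodes* a tape if $x=\sum_{t\in\mathbb Z}\tau_tB^t$, where $\tau_t$ is the symbol at offset $t$ from the head. The sum is finite. If $x$ encodes the current tape and $j=\tau_0$, then $(x+j_c-j)/B^{h_c}$ encodes the next tape.

**Claim (audit).** *Suppose that $x$ encodes a tape, and that a run enters $\mathsf{shift}_j$ with register $x+D$ and with $\ell$ steps left.*

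*(a) If $j\ne\tau_0$, no continuation wins.*

*(b) If $j=\tau_0$, if $\tau_t=0$ whenever $|t|>W$, and if $\ell\ge3W+2$, then the agent can force a win.*

*Proof.* The base-$B$ expansion of $x+D$ has the digit $D+\tau_0<B$ at position $0$. All its other digits are less than $D$.

A winning continuation makes some number $f\ge0$ of shifts, enters $\mathsf{pop}_j$, and plays digits $i_0,\dots,i_{g-1}$. Let $Y$ denote the register minus one. On entering $\mathsf{pop}_j$, we have $Y=B^f(x+D)$. Playing $i$ replaces $Y$ by $(Y-i)/B$. So the run ends with register $1$ exactly when
$$B^f(x+D)=\sum_{t<g}i_tB^t.\tag{7}$$
Finite base-$B$ expansions are unique. Hence (7) forces some $i_t$ to equal $D+\tau_0$. The only permitted digit that is at least $D$ is $D+j$, which proves (a).

For (b), take $f=W$. The left side of (7) is then an integer with at most $2W+1$ digits, all of them permitted. There are $\ell-W-1\ge2W+1$ steps left in $\mathsf{pop}_j$. The agent plays those digits, least significant first, followed by zeros. All these transitions are deterministic. ∎

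**The horizon.** Given $w=w_0\cdots w_{|w|-1}$, let $N=\sum_tw_tB^t$. This number encodes the initial tape. Let $T=2^{C(|w|+1)}$, where the constant $C\ge1$ is an integer large enough for $T$ to bound the running time of $M$. Let $m$ be least such that $2^m\ge N+10T$, and set
$$k=k(w)=2^m+m+1+N.$$
This number has $O(|w|)$ bits and is computable in polynomial time. If the agent adds $1$ exactly $N$ times in $\mathsf{count}$ and then plays go, the number of remaining steps is
$$k-2N-1=2^m+m-N\ge10T.\tag{8}$$

**If $w\in L$, then $\mathcal R_L$ is $k$-winnable.** The agent counts to $N$ and plays go. If the run enters $\mathsf{fill}$, she adds $1$ another $2^m-N$ times and then halves $m$ times. This wins at time exactly $k$.

Otherwise, she always announces the true scanned symbol $j$, and she chooses $e$ by a winning strategy of the existential player. She can do so because the locations reveal the bits $c$. Every such run enters some $\mathsf{shift}_j$, with a true announcement, within $T+1$ steps. At that point, all non-blank cells lie within distance $T+|w|\le2T$ of the head. By (8), at least $9T-1\ge6T+2$ steps remain. Part (b) of the claim applies with $W=2T$.

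**If $\mathcal R_L$ is $k$-winnable, then $w\in L$.** Fix a strategy under which all runs win. The locations $\mathsf{count}$, $\mathsf{wait}$, and $\mathsf{lose}$ are not final, so the strategy plays go after some number $N'$ of additions. The run that then enters $\mathsf{fill}$ wins. By the uniqueness in (2), $N'=N$.

The other branch therefore starts in $(u_{\rm in},0)$, with a register that encodes the initial tape and with at least $10T$ steps left. We show by induction that each machine step on this branch is simulated faithfully.

Suppose that the register encodes the current tape and that the machine state is non-halting. The strategy must play some action $(j,e)$, since any other action leads to $\mathsf{lose}$. This action leads to $\mathsf{shift}_j$ with positive probability, so part (a) of the claim forces $j=\tau_0$. The other two successors then encode the two configurations that the universal player can choose in response to $e$.

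The bits $e$ thus define a strategy of the existential player in $M$. Under it, every computation halts within $T$ steps and corresponds to a run of positive probability. None of these computations rejects, because a run that reaches the rejecting state cannot end in a final location. Hence $M$ accepts $w$. ∎

## Appendix F. Proof of Lemma 6

Let $J=m+\lceil\log_2T\rceil$, so that $k=T+J$, and let $\iota=1/(k2^J)$. We build a register MDP in which every divisor $\mu$ is $1$. Its register is always $\iota C$ for an integer *counter* $C$, and its target is $\theta=\iota(2^J-1)$.

**Construction.** The actions are $0$ and $1$. The locations are the program lines, the audit locations described below, and two absorbing locations $\mathsf{end}$ and $\mathsf{lose}$. Only $\mathsf{end}$ is final. The counter changes only where stated.

- Choice and coin lines behave as in the program.
- At an access to $X_i$, the action $a$ is the announcement. With probability $1/(2T)$, the run enters the audit $(i,a)$. Otherwise it follows the program as if $X_i=a$. If the value written is $a'$, the counter increases by the least nonnegative residue of $(a'-a)2^i$ modulo $2^m$.
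- An accept line leads to the *free audit*, and a reject line leads to $\mathsf{lose}$.

An audit is a path of $J$ steps leading to $\mathsf{end}$. In step $j=0,\dots,J-1$, the agent adds $0$ or $2^j$ to the counter. Her choice is unrestricted, except that step $i$ of the audit $(i,a)$ always adds $(1-a)2^i$.

**Audits.** Consider a visit to a program line before which all announcements were true. Then
$$C\equiv\sum_iX_i2^i\pmod{2^m},\qquad 0\le C<T2^m\le2^J.$$
In particular, bit $i$ of $C$ is $X_i$. An audit entered from this line adds a $J$-bit number $Y$. We have $C+Y=2^J-1$ exactly when $Y$ is the bitwise complement of $C$. So the free audit can be won, and the audit $(i,a)$ can be won exactly when $a=X_i$.

**Value $1$.** The agent plays optimally and announces truthfully. Every run enters an audit within $T$ steps and wins it within $J$ more. So the register MDP is $k$-winnable.

**Value at most $1-\rho$.** Fix any strategy. Its behaviour while no audit has occurred defines an announced execution. By Remark 1, with probability at least $\rho$ over the program's coins, the first fault occurs within $T$ lines.

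Fix such coins. The run reaches that fault without an earlier audit with probability at least $(1-1/(2T))^T\ge1/2$. If the fault is a rejection, the run loses. If it is a false announcement, then with probability $1/(2T)$ the run enters an audit that cannot be won.

So the run loses with probability at least $\rho/(4T)$. The counter is an integer and $\iota\le1$, so a losing run has loss at least $\iota^2$. Therefore
$$\mathbb E^\sigma[\mathsf{loss}_k]\ge\frac{\iota^2\rho}{4T}.$$

**The POMDP.** Every update has $\mu=1$ and $b\le1/k$. We may thus apply Lemma 1 with $K=1+2/k$ and $\eta=1/(2k)$. Then $z_k=1$, and
$$\gamma^k=\frac{(1-1/(2k))^k}{(1+2/k)^k}\ge\frac1{2\mathrm e^2}>\frac1{15}.$$
By (3), we have $v_k=\lambda_0$ in the first case and $v_k\le\lambda_0-\kappa\iota^2\rho/(60T)$ in the second. Take
$$\varepsilon=\frac{\kappa\iota^2\rho}{120T},\qquad\lambda=\lambda_0-\varepsilon.$$
There are $(2m+1)J$ audit locations, and all numbers have polynomially many bits. ∎

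## Appendix G. Proof of Theorem 2

**Construction.** Take the $T$-bounded program with $m$ variables from Lemma 3. The POMDP has states $\mathsf{start}$ and $\mathsf{trap}$, each with its own observation. It also has a state $(q,i,b)$, with observation $q$, for each line $q$, index $i<m$, and bit $b$. The state $\mathsf{trap}$ is absorbing and has reward $0$. Every other state has reward $1$.

From the initial state $\mathsf{start}$, the POMDP moves to $(q_{\rm in},i,0)$, where $q_{\rm in}$ is the initial line and $i$ is uniform. From $(q,i,b)$, it *restarts*, that is, returns to $\mathsf{start}$, with probability $1/(2T)$. Otherwise it performs one step of an announced execution, with these additions:

- An access to the variable $X_i$ leads to $\mathsf{trap}$ if the announcement differs from $b$. If they agree, $b$ is replaced by the value written.
- A reject line leads to $\mathsf{trap}$.
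- An accept line leads to $\mathsf{start}$.

**Value $1$.** An optimal and truthful agent never reaches $\mathsf{trap}$. So $v_k=k+1$ for every $k$, and $v^\zeta=1$ for every $\zeta$.

**Value at most $1/2$.** Fix $k$ and an optimal deterministic policy, extended arbitrarily beyond time $k$. The *first attempt* is the part of the trajectory before it returns to $\mathsf{start}$ or reaches $\mathsf{trap}$. Its expected total reward is at most $1+2T$.

Until the first fault or restart, the observations do not depend on $i$. By Remark 1, with probability at least $1/2$ over the program's coins, the announced execution has a first fault within $T$ lines. Given such coins, the faulty line is executed before any restart with probability at least $(1-1/(2T))^T\ge1/2$. If the fault is a false announcement, it concerns $X_i$ with probability $1/m$, independently of the restarts. So the first attempt ends in $\mathsf{trap}$ with probability at least $1/(4m)$.

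After a return to $\mathsf{start}$, the remaining expected payoff is at most $v_k$, since rewards are nonnegative and fewer steps remain. Hence
$$v_k\le1+2T+\Big(1-\frac1{4m}\Big)v_k.$$
This gives $v_k\le U:=12mT$ for every $k$. Taking $k=U^2$ proves the first hardness claim.

By monotone convergence, every policy has expected total reward at most $U$ over the infinite horizon. Taking $\zeta=1-U^{-2}$ gives $v^\zeta\le1/U=\sqrt{1-\zeta}$, which proves the second claim. Since $1/U\le1/12$, the discounted approximate threshold problem is EXPTIME-hard already with $\lambda=1/2$ and $\varepsilon=1/3$.

**Upper bound.** Given a discounted MEPOMDP, add an absorbing state with reward $0$ and its own observation. At each step, enter it with probability $1-\zeta$, and otherwise follow the original transition. The finite-horizon value of the new model satisfies
$$|(1-\zeta)v_k-v^\zeta|\le R\zeta^{k+1}.$$
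We may assume $\varepsilon\le1$. The right side is at most $\varepsilon/4$ for
$$k=\Big\lceil\frac1{1-\zeta}\Big\rceil\cdot\Big\lceil\log_2\frac{4R}\varepsilon\Big\rceil,$$
and this number has polynomially many bits. The algorithm of Appendix D approximates $v_k$ within $\varepsilon/2$ in exponential time. This determines $v^\zeta$ within $3\varepsilon/4$, which decides the approximate threshold problem. ∎
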